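\documentclass[a4paper,11pt]{article}
\usepackage[british]{babel}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[top=2.5cm,bottom=2.5cm,left=2cm,right=2cm]{geometry}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}

\title{Learning curves of the Gaussian covariate model\\ by a change of variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

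\begin{document}
\maketitle

\begin{abstract}
In the Gaussian covariate model of Loureiro et al., convex empirical risk
minimisation with generic features is described by six scalar equations. We give
a short proof of this description that uses neither Gordon's min-max inequality
nor message passing. The change-of-variables formula and one exact expected
determinant compare the law of the minimiser directly with that of a problem in
which the Gaussian design is replaced by a matrix of rank two. The six equations
are the optimality conditions of that problem. We obtain the asymptotic formulas
and the finite-size bound $C\epsilon^{-2}e^{-cn\epsilon^4}$, and for smooth losses
we improve the bound to $C\epsilon^{-1}e^{-cn\epsilon^2}$. The original statements
fail in some degenerate cases. We give counterexamples and state the conditions
that exclude them.
\end{abstract}

\tableofcontents

\section{Introduction}

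In a teacher-student model the labels are produced by a known rule, which makes it
possible to compute the typical error of a learning procedure in high dimension
\cite{EV}. Loureiro, Gerbelot, Cui, Goldt, Krzakala, M\'ezard and Zdeborov\'a
\cite{L} solved a version in which teacher and student see different, correlated
Gaussian features, and showed that it reproduces many learning curves measured on
realistic data. Their proof applies the convex Gaussian min-max theorem (CGMT),
reduces the result to a min-max problem in six variables, studies the geometry of
that problem, and finally recovers the minimiser from optimal values. Here we
work with the law of the minimiser from the start, and these steps are not needed.

\paragraph{Model definition ---}
The teacher features $\cU\in\R^{n\times p}$ and student features
$\cV\in\R^{n\times d}$ are such that $[\cU\ \cV]$ has independent centred Gaussian
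rows with covariance
$\left[\begin{smallmatrix}\Psi&\Phi\\ \Phi^\top&\Omega\end{smallmatrix}\right]$.
The labels are $y_i=f_0((\cU\theta_0)_i/\sqrt p)$, where $f_0$ may contain noise
drawn independently for each sample. The student computes
\begin{equation}\label{erm}
 \hat w\in\argmin_{w\in\R^d}\ \sum_{i=1}^n\ell\big((\cV w)_i/\sqrt d,\,y_i\big)+r(w),
 \qquad \hat z=\cV\hat w/\sqrt d .
\end{equation}
The training error is $\mathcal E_{\rm train}=\frac1n\sum_i\ell(\hat z_i,y_i)$.
Given a predictor $\hat f$ and a performance measure $\hat g$, the generalisation
error $\mathcal E_{\rm gen}$ is the mean of
$\hat g(\hat f(v_{\rm new}^\top\hat w/\sqrt d),y_{\rm new})$ over a new sample.

Our \textbf{contributions} are the following.
\begin{itemize}[noitemsep]
\item[(C1)] We prove a comparison theorem for minimisers
(Theorem~\ref{thm:comp}). At a primal-dual pair $(x,u)$, the optimality
conditions see a Gaussian design $G$ only through $Gx$ and $G^\top u$, that is,
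through one column and one row. The rest of $G$ enters only the Jacobian, whose
mean is a sum of positive minors with weights $k!$. These weights are moments of
an exponential variable, and the sum is thereby bounded by the Jacobian of a
problem that involves just two Gaussian vectors.
\item[(C2)] We deduce the two main theorems of \cite{L} from this comparison and
one convexity inequality, eq.~\eqref{basic}. We use no min-max exchange, scalar
potential, covering argument or random matrix theory. The only results we import
are the textbook facts in Appendix~\ref{app:tools}.
\item[(C3)] For smooth losses, the same proof improves the exponent
$n\epsilon^4$ to $n\epsilon^2$.
\end{itemize}
The statements of \cite{L} take a non-degenerate fixed point to exist in all
cases, and read literally they are false. Our statements carry explicit
non-degeneracy conditions, and Section~\ref{sec:app} gives a counterexample for
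each.

\paragraph{Related work ---}
Gaussian comparison: The CGMT \cite{Sto,TAH} rests on Gordon's inequality
\cite{Gor} and compares optimal values, as does its recent matrix version
\cite{GMH}. The finite-size analysis in \cite{L} follows Miolane and Montanari
\cite{MM} and Celentano, Montanari and Wei \cite{CMW}, the closest earlier proofs.
Our auxiliary problem is Gordon's, and the idea of testing it at the predicted
proximal point is taken from \cite{MM,CMW}. Its first-order conditions are also
linked to the fixed point equations in \cite{MH}. To our knowledge,
Theorem~\ref{thm:comp} is new.

Other methods: Related formulas have been proved by message passing \cite{BM,LS}
and by leave-one-out arguments \cite{EK}. Our change of variables is a simple form
of the Kac--Rice method, which Maillard, Ben Arous and Biroli \cite{MBB} and Asgari,
Montanari and Saeed \cite{AMS} apply to smooth empirical risks. They evaluate the
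determinant asymptotically by random matrix theory. We compute it exactly, by the
expansion over matchings of Godsil and Gutman \cite{GG}. Another link between
Gordon's inequality and exact integral formulas appears in \cite{AL}. To solve the
fixed point equations we use the Hilbert space method of \cite{MRSY,CMW,BK}.

\section{Main technical results}

Write $|\cdot|$ for the Euclidean norm, and put $\alpha=n/d$, $\gamma=p/d$ and
$\rho=\theta_0^\top\Psi\theta_0/p$. The unknowns are
$(V,q,m,\hat V,\hat q,\hat m)$, with $V>0$, $\hat V,\hat q\ge0$ and $q\ge m^2/\rho$.
We abbreviate
\[
 \mu=m/\sqrt\rho,\qquad \eta=\sqrt{q-\mu^2},\qquad \kappa=\sqrt{\hat q},\qquad
 \nu=\hat m\sqrt{\gamma\rho}.
\]
Let $\xi\sim\mathcal N(0,I_d)$ and $S,H\sim\mathcal N(0,1)$ be independent, let
$y=f_0(\sqrt\rho S)$, and define
\begin{align}
 w^*&=\argmin_w\Big\{r(w)+\tfrac{\hat V}2w^\top\Omega w
   -\ip{\hat m\Phi^\top\theta_0+\kappa\Omega^{1/2}\xi}{w}\Big\},\label{wstar}\\
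 Z&=\prox_{V\ell(\cdot,y)}(\mu S+\eta H),\qquad U=(\mu S+\eta H-Z)/V,\label{zstar}
\end{align}
where $\prox_f(a)=\argmin_z\{f(z)+|z-a|^2/2\}$. The fixed point equations are
\begin{align}
 m&=\frac{\E\,\theta_0^\top\Phi w^*}{\sqrt{pd}},&
 q&=\frac{\E\,w^{*\top}\Omega w^*}{d},&
 V\kappa&=\frac{\E\,\xi^\top\Omega^{1/2}w^*}{d},\label{fp1}\\
 \kappa^2&=\alpha\E[U^2],&
 \hat V\eta&=\alpha\E[HU],&
 \hat V\mu-\nu&=\alpha\E[SU].\label{fp2}
\end{align}
Let $\omega_j$ be the eigenvalues of $\Omega$ and $\bar\theta_j$ the coordinates of
$\Phi^\top\theta_0$ in its eigenbasis. For $r=\frac\lambda2|\cdot|^2$ the vector
$w^*$ is linear in $\xi$, and \eqref{fp1} takes the form
\begin{equation}\label{fpr}
 m=\frac{\hat m}{\sqrt\gamma}\,\E\frac{\bar\theta^2}{\lambda+\hat V\omega},\qquad
 q=\E\frac{\hat m^2\bar\theta^2\omega+\hat q\omega^2}{(\lambda+\hat V\omega)^2},\qquad
 V=\E\frac{\omega}{\lambda+\hat V\omega},
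\end{equation}
with averages over the empirical law of $(\omega_j,\bar\theta_j)$. Since
$\E[HU]=\frac\eta V(1-\E\prox')$ by Gaussian integration by parts, these are the
equations of \cite[Theorem 1]{L}. We normalise $\rho$ and $\Phi^\top\theta_0$ as in
the appendices of that paper.

\paragraph{Assumptions ---}
The teacher and the covariances are deterministic; if they are random, one
conditions on them. Fix $K\ge1$.
\begin{enumerate}[label=(H\arabic*),noitemsep]
\item $\Omega$ is positive definite, $\Omega\preceq KI$, and
$\alpha,\gamma,\rho\in[1/K,K]$.
\item The functions $r$ and $\ell(\cdot,y)$ are finite and convex, and the objective
in \eqref{erm} is almost surely coercive.
\item For some function $Y=Y(y)\ge1$ we have $|\ell(0,y)|\le Y^2$, and the
subgradients of $\ell(\cdot,y)$ at $z$ are bounded by $K|z|+Y$.
\end{enumerate}
The regulariser need not be smooth or separable. The loss is separable and
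pseudo-Lipschitz of order two, as \cite{L} requires for its exponential bound in
its assumption (A7). A loss whose bounds are uniform in the label has constant $Y$.

With the ridge penalty we leave aside the \emph{trivial case}, in which $0$ almost
surely minimises $\ell(\cdot,y)$. There $\hat w=0$, and the limits below hold with
$m=q=0$.

\begin{theorem}[Asymptotics for the ridge penalty]\label{thm:ridge}
Let $r=\frac\lambda2|\cdot|^2$ with $\lambda>0$, and assume (H1)--(H3). As
$d\to\infty$, let $\alpha,\gamma,\rho$ converge, let $Y^2$ be uniformly integrable,
and let the empirical law of $(\omega_j,\bar\theta_j)$ converge, weakly and in
second moments, to a law with $\E\omega>0$. Suppose that
$\E|\hat g(\hat f(a),f_0(b))|$ grows at most polynomially in $(a,b)$.

Then the limiting equations \eqref{fp2}--\eqref{fpr} have at most one solution. A
solution has $\eta>0$, and in probability
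\[
 \frac{\theta_0^\top\Phi\hat w}{\sqrt{pd}}\to m,\quad
 \frac{\hat w^\top\Omega\hat w}{d}\to q,\quad
 \mathcal E_{\rm train}\to\E\,\ell(Z,y),\quad
 \mathcal E_{\rm gen}\to\E\,\hat g\big(\hat f(\mu S+\eta H),y\big).
\]
A solution exists provided that
\begin{equation}\tag{D}\label{D}
 \text{for each $t\in\R$, the function $\ell(\cdot,y)$ is almost surely
 differentiable at $tS$.}
\end{equation}
\end{theorem}
\noindent\emph{Proof}: see Appendices~\ref{app:fp} and \ref{app:back}.

\medskip
Call the loss \emph{conic} if there is a number $k$ such that, for almost every
$t$, the function $\ell(\cdot,f_0(t))$ is almost surely affine on $(-\infty,kt]$ and
on $[kt,\infty)$. The absolute loss with a noiseless linear teacher is an example.
Call the loss \emph{smooth} if $\ell(\cdot,y)$ has a $K$-Lipschitz derivative.

\begin{theorem}[Finite size, general regulariser]\label{thm:main}
Assume (H1)--(H3) and $\E e^{Y^2/K^2}\le2$. Let the parameters solve
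\eqref{fp1}--\eqref{fp2}, exactly or up to errors $K/\sqrt n$, with
\begin{equation}\label{nondeg}
 V,\eta,\kappa\in[1/K,K],\qquad |\mu|,|\nu|,\hat V\le K .
\end{equation}
Suppose that either
\begin{enumerate}[label=(\alph*),noitemsep]
\item $r$ is $1/K$-strongly convex, or
\item $\hat V\ge1/K$, $\Omega\succeq I/K$, and the loss is not conic.
\end{enumerate}
Let $\phi_1:\R^d\to\R$ be $K$-Lipschitz, and let $\phi_2$ satisfy
$|\phi_2(0,y)|\le KY^2$ and
$|\phi_2(z,y)-\phi_2(z',y)|\le K(Y+|z|+|z'|)|z-z'|$.
Then for $0<\epsilon<c'$, outside an event of probability at most
$C\epsilon^{-2}e^{-cn\epsilon^4}$, every minimiser in \eqref{erm} satisfies
\[
 \Big|\phi_1\Big(\frac{\hat w}{\sqrt d}\Big)-\E\,\phi_1\Big(\frac{w^*}{\sqrt d}\Big)\Big|<\epsilon,
 \qquad
 \Big|\frac1n\sum_{i=1}^n\phi_2(\hat z_i,y_i)-\E\,\phi_2(Z,y)\Big|<\epsilon .
\]
For a smooth loss the probability is at most $C\epsilon^{-1}e^{-cn\epsilon^2}$. The
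constants $C,c,c'>0$ depend only on $K$ and, in case (b), on $(\ell,f_0)$.
\end{theorem}
\noindent\emph{Proof}: see Appendix~\ref{app:back}.

\medskip
The choice $\phi_2=\ell$ gives the training error. The exponential bound of \cite{L}
is stated for ridge and for Lipschitz penalties; these fall under (a) and (b)
respectively. Condition \eqref{nondeg} keeps away from $0$ and $\infty$ the
quantities by which the formulas and proofs of \cite{L} divide. For the ridge
penalty it can be verified.

\begin{proposition}[Fixed points]\label{prop:fp}
At most one exact solution of \eqref{fp1}--\eqref{fp2} meets the hypotheses of
Theorem~\ref{thm:main}. In the setting of Theorem~\ref{thm:ridge} with \eqref{D},
there is an exact solution for each $d$, and it satisfies \eqref{nondeg} for large
$d$ with a constant independent of $d$.
\end{proposition}
\noindent\emph{Proof}: see Appendix~\ref{app:fp}.

\section{Applications and limits of the theorems}\label{sec:app}

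\subsection{Standard losses}

The square, Huber and logistic losses are smooth, are not conic and satisfy
\eqref{D}. For them Theorem~\ref{thm:main} gives the exponent $n\epsilon^2$, the same
as for a Lipschitz function of a Gaussian vector. This includes the Lasso with
correlated features at a non-degenerate fixed point, where \cite{CMW} has
$n\epsilon^4$. The hinge loss with labels $\pm1$ is not conic and satisfies
\eqref{D}, so both theorems apply to it as well.

\subsection{Degenerate cases}

The following examples satisfy the assumptions listed in \cite{L} and violate its
conclusions. Unless stated otherwise, $\Psi=\Phi=\Omega=I_d$,
$\theta_0=(1,\dots,1)$ and $f_0(t)=t$.

\paragraph{No non-degenerate fixed point ---}
Take the square loss, $n=d/2$ and $r(w)=\sqrt d\,(|w|-2\sqrt d)_+$. The minimisers
include $\theta_0$ and vectors of norm $2\sqrt d$, so $|\hat w|/\sqrt d$ does not
concentrate. For a general regulariser, the existence of a suitable fixed point
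must therefore be a hypothesis.

\paragraph{Exact recovery ---}
Take the ridge penalty and $\ell=|z-y|$, which violates \eqref{D}. For large
$\alpha$, with probability tending to one,
$\sum_i|(\cV\Delta)_i|\ge n|\Delta|/2\ge\lambda d|\Delta|$ for all $\Delta$, and then
$\hat w=\theta_0$. This is incompatible with $\eta>0$, so the limiting equations
have no solution.

\paragraph{A conic loss ---}
Take $\ell=|z|$, $n=2d$ and $r(w)=\beta|\theta_0^\top w-d|$. At a given value of
$x_0=\theta_0^\top w/d$, the least value of the objective is
$d(\Theta|x_0|+\beta|x_0-1|)$. Here $\Theta>0$ is homogeneous of degree one in $\cV$,
so its law has no atoms. Hence $\hat x_0\in\{0,1\}$ almost surely, and both values
have probability $1/2$ if $\beta$ is the median of $\Theta$.

A non-degenerate fixed point does not prevent this failure. Let $t_0$ be the median
of $|S|$, let $k=2\E\min(S^2,t_0^2)<1$, and put
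\[
 \mu=\tfrac12,\quad q=\frac{\mu^2}{1-k},\quad V=\frac1{\hat V}=t_0\sqrt q,\quad
 \kappa=\frac\eta V,\quad \nu=0,\quad \beta=\frac\mu V .
\]
Then $U$ is $(\mu S+\eta H)/V$ clipped to $[-1,1]$, and $w^*=\mu\theta_0+\eta\xi$
outside an exponentially rare event. So \eqref{fp1}--\eqref{fp2} hold up to
exponentially small errors, and they predict $\hat x_0\approx1/2$.

\paragraph{A nearly singular covariance ---}
Take least squares with noisy labels, $r=0$ and $n=2d$. Multiplying the first student
feature by $\varepsilon$ divides $\hat w_1$ by $\varepsilon$ and leaves the fixed
point unchanged. So case (b) needs its lower bound on $\Omega$.

\appendix
\section{Proof of the main results}

\subsection{Toolbox}\label{app:tools}

We use the following standard facts.
\begin{enumerate}[label=(T\arabic*)]
\item \emph{Change of variables} \cite[Chapter 3]{EG}. A locally Lipschitz map
$T:O\to\R^N$ on an open set $O\subset\R^N$ is differentiable almost everywhere. If
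$T$ is injective and $\zeta$ has density $\psi$, then
$\P(\zeta\in T(A))=\int_A\psi(T)\,|\det DT|$ for Borel sets $A\subset O$.
\item \emph{Concentration} \cite{BLM}. A $1$-Lipschitz function of a standard
Gaussian vector deviates by $t$ from its mean, or from its median, with probability
at most $2e^{-t^2/2}$. An average of $n$ independent variables with
$\E e^{|X|/C}\le2$ deviates by $\delta\le1$ from its mean with probability at most
$2e^{-cn\delta^2}$ (Bernstein).
\item \emph{Convex analysis} \cite{BC}. For a proper, lower semicontinuous, convex
$f$, the map $\partial f$ is monotone, has closed graph, and is inverse to
$\partial f^*$. The Moreau envelope
$f_\sigma=\min_a\{f(a)+|\cdot-a|^2/2\sigma\}$ has a Lipschitz monotone gradient, and
$\nabla f_\sigma(\chi)\in\partial f(\chi-\sigma\nabla f_\sigma(\chi))$. A Lipschitz
strongly monotone map of $\R^N$ is a bijection. We also use the subdifferential sum
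rule and Lagrange multipliers under Slater's condition.
\end{enumerate}
The positive constants $C,c$ may change from line to line. Events defined by the
existence of a minimiser are projections of Borel sets, hence Lebesgue measurable.

\subsection{The primary and auxiliary problems}

Put
\[
 s=\frac{\cU\theta_0}{\sqrt{\rho pd}},\qquad
 a=\frac{\Omega^{-1/2}\Phi^\top\theta_0}{\sqrt{\rho p}},\qquad
 J=\begin{bmatrix}a^\top\\ (I-aa^\top)^{1/2}\end{bmatrix}.
\]
The vector $a$ is the covariance between a standard Gaussian vector and a standard
Gaussian scalar. So $|a|\le1$, and $J:\R^d\to\R^{1+d}$ is an isometry. Comparing
covariances, we may assume that $\cV\Omega^{-1/2}/\sqrt d=[s\ G]J$, where
$G\in\R^{n\times d}$ has independent $\mathcal N(0,1/d)$ entries and is independent
of $s$ and the labels. Set
\[
 x=(x_0,x_\perp)=\frac{J\Omega^{1/2}w}{\sqrt d},\qquad R(x)=\frac{r(w)}d,\qquad
 L(z)=\frac1d\sum_i\ell(\sqrt d\,z_i,y_i),\qquad F(x,z)=R(x)+L(z),
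\]
with $R=+\infty$ off the range of $J$, and let $e_0=(1,0)\in\R^{1+d}$. Problem
\eqref{erm} is to minimise $F$ subject to $z=[s\ G]x$. Its set of minimisers $\cP$
is almost surely non-empty and bounded. A pair $(x,z)$ lies in $\cP$ if and only if,
for some $u$,
\begin{equation}\label{kkt}
 z=[s\ G]x,\qquad u\in\partial L(z),\qquad -[s\ G]^\top u\in\partial R(x).
\end{equation}
One and the same $u$ serves all of $\cP$, because both subgradient inequalities are
equalities at any other minimiser.

Let $g\in\R^d$ and $h\in\R^n$ have new independent $\mathcal N(0,1/d)$ entries. The
auxiliary problem is to minimise $F$ on the closed cone
\[
 \cC=\{(x,z):|b|\le\ip g{x_\perp}\},\qquad\text{where } b=x_0s+|x_\perp|h-z .
\]
Let $\cA$ be its set of minimisers, which may be empty. For unit vectors
$e\in\R^d$ and $e'\in\R^n$ define
\[
 M=he^\top-e'g^\top,\qquad \Gamma_1=|x_\perp|-\ip e{x_\perp},\qquad
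 \Gamma_2=\ip g{x_\perp}-\ip{e'}b .
\]
Both $\Gamma_1$ and $\Gamma_2$ are non-negative on $\cC$. For $u=|u|e'$ and all
$(x,z)$,
\begin{equation}\label{id}
 z-[s\ M]x=\Gamma_1h+\ip g{x_\perp}e'-b,\qquad
 \ip u{z-[s\ M]x}=\ip hu\,\Gamma_1+|u|\,\Gamma_2 .
\end{equation}
This gives a sufficient condition for optimality.
\begin{itemize}
\item[($*$)] If \eqref{kkt} holds with $M$ in place of $G$, and if
$x_\perp=|x_\perp|e$, $u=|u|e'$, $\ip g{x_\perp}\ge0$ and $\ip hu\ge0$, then
$(x,z)\in\cA$.
\end{itemize}
Indeed, $b=\ip g{x_\perp}e'$, so $(x,z)\in\cC$. For any $(x',z')\in\cC$, convexity
and \eqref{id} give $F(x',z')-F(x,z)\ge\ip u{z'-[s\ M]x'}\ge0$.

\subsection{A comparison theorem for minimisers}

In this subsection $s$ and the labels are fixed, and $L$ may be any finite convex
function.

\begin{theorem}[Comparison]\label{thm:comp}
Let $B\subset\dom F$ be closed. Suppose that $r$ is strictly convex, or that $B$
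contains all unconstrained minimisers of $F$. Then
\[
 \P(\cP\cap B\ne\emptyset)^2\le4\pi(n+d)\,\P(\cA\cap B\ne\emptyset).
\]
\end{theorem}

For $\chi=(x,u)$ with $x_\perp\neq0$ and $u\ne0$, let $M(\chi)$ be the matrix $M$ with
$e=x_\perp/|x_\perp|$ and $e'=u/|u|$. For an $n\times d$ matrix $E$, put
\[
 N_E=\begin{bmatrix}0&[s\ E]^\top\\ -[s\ E]&0\end{bmatrix},\qquad\text{and let}\qquad
 O=\{\chi:\ip g{x_\perp}>0,\ \ip hu>0\}.
\]

\begin{lemma}[Change of variables]\label{lem:cov}
Let $T:\R^{1+d+n}\to\R^{1+d+n}$ be Lipschitz and strongly monotone, and let $\zeta$
be independent of $G,g,h$, with density $\psi$. Put $T_G(\chi)=T(\chi)+N_G\chi$ and
$T_{g,h}(\chi)=T(\chi)+N_{M(\chi)}\chi$. Then for every Borel set $A$,
\[
 \P\big(\zeta\in T_G(A)\big)^2\le4\pi(n+d)\,\P\big(\zeta\in T_{g,h}(A\cap O)\big).
\]
\end{lemma}

\begin{proof}
After multiplying $T,\zeta,s,G,g,h$ by $\sqrt d$, the entries of $G,g,h$ are
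standard. Fix a point $\chi$ with $x_\perp,u\ne0$ at which $T$ is differentiable;
almost every point qualifies. Choose orthonormal bases of $\R^d$ and $\R^n$ that
begin with $e$ and $e'$. Then $\chi\in O$ means $g_1,h_1>0$, and
\[
 M=\begin{bmatrix}h_1-g_1&-g_2&\cdots&-g_d\\ h_2&0&\cdots&0\\
 \vdots&\vdots&&\vdots\\ h_n&0&\cdots&0\end{bmatrix}.
\]
For $I\subset\{2,\dots,d\}$ and $I'\subset\{2,\dots,n\}$, let $Q_{I,I'}(E)$ be the
principal minor of $DT(\chi)+N_E$ obtained by deleting the coordinates $I$ of
$x_\perp$ and $I'$ of $u$. It is positive, because the symmetric part of that matrix
is positive definite.

\emph{The primary Jacobian.} Let $G^\circ$ be $G$ with all entries outside the first
row and column set to zero. Then $T_G(\chi)=T(\chi)+N_{G^\circ}\chi$. Each remaining
entry of $G$ occurs in $DT_G=DT+N_G$ at two transposed positions, with opposite
signs. Expand the determinant over permutations and average over these entries. A
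term survives only if it uses each of them twice or not at all. An entry used twice
forms a transposition and contributes $(-1)\E[-G_{ij}^2]=1$. These transpositions
match some set $I$ with some set $I'$, in one of $|I|!$ ways. Hence
\begin{equation}\label{det1}
 \E[\det DT_G(\chi)\mid G^\circ]=\sum_{|I|=|I'|}|I|!\;Q_{I,I'}(G^\circ).
\end{equation}

\emph{The auxiliary Jacobian.} We have
\[
 N_{M(\chi)}\chi=\Big(\ip su,\ \ \ip hu\frac{x_\perp}{|x_\perp|}-|u|g,\ \
 \ip g{x_\perp}\frac u{|u|}-|x_\perp|h-x_0s\Big).
\]
Its derivative is $N_M$ plus a diagonal matrix. The diagonal entries are
$h_1|u|/|x_\perp|$ at the coordinates $2,\dots,d$ of $x_\perp$, $g_1|x_\perp|/|u|$ at
the coordinates $2,\dots,n$ of $u$, and zero elsewhere. They are non-negative on the
convex set $O$, so $T_{g,h}$ is strongly monotone, and thus injective, on $O$. Expand
the determinant in these entries and keep only the terms with $|I|=|I'|$. On $O$
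this gives
\begin{equation}\label{det2}
 \det DT_{g,h}(\chi)\ge\sum_{|I|=|I'|}(g_1h_1)^{|I|}\,Q_{I,I'}(M).
\end{equation}

\emph{Matching the two.} The map $(g_1,h_1)\mapsto(t,k)=(h_1-g_1,\,g_1h_1)$ is a
bijection from $(0,\infty)^2$ to $\R\times(0,\infty)$ with Jacobian $g_1+h_1$, and
$g_1^2+h_1^2=t^2+2k$. Therefore $W=\sqrt{2\pi}\,(g_1+h_1)\mathbf 1_{\chi\in O}$ is a
probability density with respect to the law of $(g,h)$. Under it, $t$ is standard
Gaussian and $k$ is an independent exponential variable of mean one. So $M$ has the
law of $G^\circ$, and $g_1h_1$ is independent of $M$ with $j$-th moment $j!$. By
\eqref{det1} and \eqref{det2},
\[
 \E\big[\psi(T_G(\chi))\det DT_G(\chi)\big]
 \le\E\big[W\,\psi(T_{g,h}(\chi))\det DT_{g,h}(\chi)\big].
\]
Bound $g_1+h_1$ by $|g|+|h|$, integrate over $\chi\in A$, and apply (T1) to both
sides:
\[
 \P(\zeta\in T_G(A))\le\sqrt{2\pi}\;
 \E\big[(|g|+|h|)\,\mathbf 1\{\zeta\in T_{g,h}(A\cap O)\}\big].
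\]
The lemma follows from Cauchy--Schwarz and $\E(|g|+|h|)^2\le2(n+d)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:comp}]
\emph{Step 1: smoothing.} We first show that, for every closed set $B$,
\begin{equation}\label{weak}
 \P(\cP\subset B)^2\le4\pi(n+d)\,\P(\cA\cap B\ne\emptyset).
\end{equation}
With $f(x,u)=R(x)+L^*(u)$, condition \eqref{kkt} reads
$-N_G\chi\in\partial f(\chi)$, and $z$ is the last block of $-N_G\chi$. Let $\zeta$ be
standard Gaussian. For $\sigma=1,\frac12,\frac13,\dots$ let $\chi_\sigma$ be the
solution of
\begin{equation}\label{smooth}
 \nabla f_\sigma(\chi)+\sigma\chi+N_G\chi=\sigma\zeta ,
\end{equation}
and put $\chi'_\sigma=\nabla f_\sigma(\chi_\sigma)$. If $\bar\chi$ solves \eqref{kkt},
monotonicity of $\partial f$ gives
$\ip{\chi_\sigma-\sigma\chi'_\sigma-\bar\chi}{\chi'_\sigma+N_G\bar\chi}\ge0$. Since
$N_G$ is skew-symmetric, this becomes
\[
 \ip{\chi_\sigma-\bar\chi}{\chi_\sigma-\zeta}
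 \le-\ip{\chi'_\sigma}{\chi'_\sigma+N_G\bar\chi}\le|N_G\bar\chi|^2/4 .
\]
So $(\chi_\sigma)$ is bounded, and by (T3) its limit points solve \eqref{kkt}.

Apply Lemma~\ref{lem:cov} to $T=\nabla f_\sigma+\sigma\,\mathrm{id}$, the noise
$\sigma\zeta$, and the set
\[
 A_\sigma=\big\{\chi:\ |\chi|\le k,\
 \dist\big((x,\nabla_uf_\sigma(\chi)),B\big)\le\varepsilon\big\}.
\]
If $\cP\subset B$ and $\sup_\sigma|\chi_\sigma|\le k$, then $\chi_\sigma\in A_\sigma$
for all small $\sigma$. On the auxiliary side, suppose that \eqref{smooth} with
$M(\chi)$ in place of $G$ has a solution in $A_\sigma\cap O$ for infinitely many
$\sigma$. Pass to a subsequence along which $\chi,e,e'$ converge. The limit satisfies
($*$), so the compact set $\cA\cap\{|x|\le k\}$ has a point within $\varepsilon$ of
$B$. Now use Fatou's lemma on both sides, let $\varepsilon\to0$, and then let
$k\to\infty$. This proves \eqref{weak}.

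\emph{Step 2: ties.} If $r$ is strictly convex, $\cP$ is one point and we are done.
Otherwise, let $(x,u)$ and $(x',u')$ solve \eqref{kkt} for matrices $G$ and $G'$ that
differ only in the entry $(i,j)$. Monotonicity of $\partial f$ gives
\[
 (G'_{ij}-G_{ij})(x_ju'_i-x'_ju_i)\ge0 .
\]
So, among solutions with a given sign of $u_i\neq0$, the ratio $x_j/u_i$ is a
non-increasing multivalued function of $G_{ij}$. Such a function has at most one
value outside a countable set. By Fubini's theorem, almost surely any two solutions
with the same $u\ne0$ have the same $x_\perp$. In that case $\cP$ is a bounded segment
parallel to $(e_0,s)$. If instead $u=0$, then $\cP$ consists of unconstrained
minimisers of $F$, so $\cP\subset B$.

Let $B_k$ be the set of $(x,z)\in\dom F$ such that, for some $|t|\le k$,
\[
 (x+te_0,z+ts)\in B\qquad\text{and}\qquad F(x+te_0,z+ts)\le F(x,z).
\]
It is closed, because $F$ is continuous on its domain. By the above, if $\cP$ meets
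$B$ then almost surely $\cP\subset B_k$ for large $k$. The cone $\cC$ is invariant
under translation along $(e_0,s)$, so $\cA$ meets $B_k$ only if it meets $B$. Apply
\eqref{weak} to $B_k$ and let $k\to\infty$.
\end{proof}

\subsection{Study of the auxiliary problem}

Assume \eqref{nondeg} and one of (a), (b). Let $\bar g=(g_0,g)$, with one more
independent $\mathcal N(0,1/d)$ entry. Realise \eqref{wstar} with
$\xi=\sqrt d\,J^\top\bar g$, and $n$ copies $(Z_i,U_i)$ of \eqref{zstar} with
$(S_i,H_i)=\sqrt d\,(s_i,h_i)$ and the actual labels. Let $x^*$ correspond to $w^*$,
and put $z^*=(Z_i)/\sqrt d$ and $u^*=(U_i)/\sqrt d$. By definition,
\begin{equation}\label{ref}
 z^*=\mu s+\eta h-Vu^*,\qquad u^*\in\partial L(z^*),\qquad
 v^*:=\nu e_0+\kappa\bar g-\hat Vx^*\in\partial R(x^*).
\end{equation}
The six fixed point equations say that the following hold in expectation:
\begin{equation}\label{six}
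 x_0^*=\mu,\quad |x^*|^2=q,\quad \ip{\bar g}{x^*}=V\kappa,\quad
 |u^*|^2=\kappa^2,\quad \ip h{u^*}=\hat V\eta,\quad \ip s{u^*}=\hat V\mu-\nu .
\end{equation}
Define the non-negative functions
\[
 D_R(x)=R(x)-R(x^*)-\ip{v^*}{x-x^*},\qquad D_L(z)=L(z)-L(z^*)-\ip{u^*}{z-z^*}.
\]
In case (b) we need the loss to be curved in just two directions:
\begin{equation}\label{curv}
 D_L(z^*+\beta_1z^*+\beta_2s+\Delta)\ge c\min(|\beta|,|\beta|^2)
 \qquad\text{for all }\beta\in\R^2\text{ and }|\Delta|\le c|\beta| .
\end{equation}

\begin{lemma}[Stability]\label{lem:stab}
Let $0<\epsilon\le c$, and put $\delta=\epsilon^2$, or $\delta=\epsilon$ if the loss is
smooth. Suppose that \eqref{six} holds up to errors $\delta$, that $|g_0|\le\delta$,
and that $|s|$, $|g|$, $|h|$ and $\frac1n\sum_iY(y_i)^2$ are at most $C$. In case (b)
suppose also \eqref{curv}. Then every $(x,z)\in\cA$ satisfies
$|w-w^*|/\sqrt d+|z-z^*|\le C\epsilon$.
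\end{lemma}

\begin{proof}
Take $e=x^*_\perp/|x^*_\perp|$, $e'=u^*/|u^*|$ and $X=[s\ M]$. Then
\[
 Xx^*=x_0^*s+|x^*_\perp|h-\ip g{x^*_\perp}e',\qquad
 -X^\top u^*=\big(-\ip s{u^*},\ |u^*|g-\ip h{u^*}e\big).
\]
Compare these with \eqref{ref}, coefficient by coefficient. By \eqref{six},
\begin{equation}\label{res}
 |z^*-Xx^*|+|v^*+X^\top u^*|\le C\delta .
\end{equation}
Hence $D_L(Xx^*)\le C\epsilon^2$, by (H3) or by smoothness.

Let $(x,z)\in\cA$ and $\varrho=|x-x^*|$. Since $(x^*,Xx^*)\in\cC$,
\[
 0\ge F(x,z)-F(x^*,Xx^*)
 =D_R(x)+D_L(z)-D_L(Xx^*)+\ip{v^*+X^\top u^*}{x-x^*}+\ip{u^*}{z-Xx}.
\]
With \eqref{id} and \eqref{res}, this gives
\begin{equation}\label{basic}
 D_R(x)+D_L(z)+\ip h{u^*}\Gamma_1+|u^*|\Gamma_2\le C\epsilon(\epsilon+\varrho).
\end{equation}
Here $|u^*|\ge c$, $\ip h{u^*}\ge-\delta$ and $\Gamma_1\le2\varrho$, so each term on the
left is separately at most $C\epsilon(\epsilon+\varrho)$. Expanding squares gives
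$\big|x_\perp-|x_\perp|e\big|^2=2|x_\perp|\Gamma_1$ and
$|b-\ip g{x_\perp}e'|^2\le2\ip g{x_\perp}\Gamma_2$. By \eqref{id}, therefore,
\begin{equation}\label{align}
 \big|x_\perp-|x_\perp|e\big|\le C\sqrt{(1+\varrho)\Gamma_1},\qquad
 |z-Xx|\le C\Gamma_1+C\sqrt{(1+\varrho)\Gamma_2}.
\end{equation}

We claim that $\varrho\le C\epsilon$. In case (a) this follows from
$D_R(x)\ge c|w-w^*|^2/d\ge c\varrho^2$. In case (b), suppose that
$\varrho\ge\Lambda\epsilon$ and $\epsilon\le1/\Lambda$ for a large constant $\Lambda$.
Now $\ip h{u^*}\ge c$, so $\Gamma_1,\Gamma_2\le C\epsilon\varrho$, and both quantities
in \eqref{align} are at most $C\varrho/\sqrt\Lambda$. Thus $x-x^*$ is within
$C\varrho/\sqrt\Lambda$ of some vector $\beta_1x^*+\beta_2e_0$, and $|\beta|\ge c\varrho$.
Applying $X$ and using \eqref{res}, we find that $z-z^*$ is within
$C|\beta|/\sqrt\Lambda$ of $\beta_1z^*+\beta_2s$. Then \eqref{curv} gives
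$D_L(z)\ge c\min(\varrho,\varrho^2)\ge c\Lambda\epsilon\varrho$. For large $\Lambda$ this
contradicts \eqref{basic}, which proves the claim.

It follows that $D_R(x)$ and $\Gamma_2$ are at most $C\epsilon^2$. So \eqref{align} and
\eqref{res} give $|z-z^*|\le C\epsilon$. The bound on $w-w^*$ follows from strong
convexity in case (a), and from $\Omega\succeq I/K$ in case (b).
\end{proof}

\begin{lemma}[Curvature]\label{lem:curv}
Suppose that the loss is not conic. With probability at least $1-Ce^{-cn}$,
condition \eqref{curv} holds and no minimiser of $L$ lies within distance $c$ of
$z^*$.
\end{lemma}

\begin{proof}
Parametrise the graph of $\partial\ell(\cdot,y)$ by
$z(\tau)=\prox_{\ell(\cdot,y)}(\tau)$ and $u(\tau)=\tau-z(\tau)$. Both functions are
non-decreasing and $1$-Lipschitz, and $z$ is onto. Put a reference measure on
triples $(t,y,\tau)$ by giving $(t,\tau)$ Lebesgue measure and drawing $y=f_0(t)$.
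For a sample, $t=\sqrt\rho S$ and $\tau=Z+U$ satisfy
$z(\tau)+Vu(\tau)=\mu S+\eta H$, and the left side has slope between $1$ and $V$. So the
law of a sample has a density with respect to the reference measure, which is
bounded below wherever $t,z,u$ are bounded, uniformly under \eqref{nondeg}.

If $u'(\tau)>0$, then $|u(\tau')-u(\tau)|\ge2c_0\min(|\tau'-\tau|,1)$ for all $\tau'$,
with some $c_0>0$. Since $|\tau'-\tau|\ge|z(\tau')-z(\tau)|$, integration gives
\begin{equation}\label{pt}
 \ell(z+k,y)-\ell(z,y)-uk\ge c_0\min(|k|,k^2)\qquad\text{for all }k\in\R .
\end{equation}
The points $(z(\tau),t)$ with $u'(\tau)>0$ do not almost all lie on one line through
the origin. Otherwise $u$ would be constant on each side of that line, and the loss
would be conic. Hence there are bounded discs around two linearly independent
vectors, and sets $A_1,A_2$ of positive reference measure, with these properties: on
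$A_j$ the point $(z,t)$ lies in the $j$-th disc, $u$ is bounded, and \eqref{pt} holds
with a fixed $c_0$. We take the discs so small that, for every $\beta$, the bound
$|\beta_1z+\beta_2t/\sqrt\rho|\ge c_1|\beta|$ holds throughout one of them, with
$c_1>0$. Since the loss is not almost surely constant, there is also a set $A_3$ of
positive measure on which $t,z,u$ are bounded and no minimiser of $\ell(\cdot,y)$ is
within distance $1$ of $z$.

By (T2), with probability at least $1-Ce^{-cn}$ each $A_j$ contains $c_2n$ samples,
for some $c_2>0$. The samples in $A_3$ give the second assertion. If
$|\Delta|\le c|\beta|$ with $c$ small, then $\sqrt d\,|\Delta_i|>c_1|\beta|/2$ for at most
$c_2n/2$ indices. So at least $c_2n/2$ samples satisfy \eqref{pt} with an increment
$|k|\ge c_1|\beta|/2$. The other terms of $D_L$ are non-negative, and \eqref{curv}
follows.
\end{proof}

\subsection{Solutions of the fixed point equations}\label{app:fp}

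This subsection proves Proposition~\ref{prop:fp} and the claims about solutions in
Theorem~\ref{thm:ridge}. Theorem~\ref{thm:main} does not depend on it.

The proofs of ($*$) and Lemma~\ref{lem:stab} use only inner products and convexity,
so they also apply in spaces of random variables. Take $z\in L^2(S,y,H)$ with inner
product $\alpha\E[zz']$, and put $s=S$, $h=H$ and $L(z)=\alpha\E\ell(z,y)$. Take
$w\in L^2(\xi;\R^d)$ with $\|w\|^2=\E|w|^2/d$, and put $R=\E r(w)/d$. For the limiting
equations, take instead scalar $w\in L^2(\omega,\bar\theta,\xi)$, with $\omega$ and
$\bar\theta$ in place of $\Omega$ and $\Phi^\top\theta_0$, and let $w$ vanish where
$\omega=0$.

In both cases $\xi$ is a unit vector orthogonal to
$a=\Omega^{-1/2}\Phi^\top\theta_0/\sqrt{\gamma\rho}$, and $\|a\|\le1$ (in the limit, by
Fatou's lemma, with $0/0=0$). Define $J$ from $a$ as before, and put
$x=J\Omega^{1/2}w$, $g=\xi$ and $g_0=0$. Then \eqref{ref} holds, and the fixed point
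equations are exactly \eqref{six}. In case (b), the proof of Lemma~\ref{lem:curv}
gives \eqref{curv}, with probabilities in place of frequencies.

\paragraph{Positivity for the ridge penalty ---}
We have $\eta=|x^*_\perp|\ge\ip g{x^*_\perp}=V\kappa$. If $\kappa=0$, then $U=0$ and
$\nu=\hat V\mu$, so $\lambda\|w^*\|^2=\ip{v^*}{x^*}=-\hat V\eta^2$. This forces $w^*=0$
and $Z=0$, which is the trivial case. Hence $\kappa,\eta>0$.

\paragraph{Uniqueness ---}
A solution satisfies \eqref{res} with $\delta=0$, so $(x^*,z^*)\in\cA$ by ($*$). By
Lemma~\ref{lem:stab} with $\epsilon\to0$, this is the only point of $\cA$. Two
solutions therefore share $\mu,\eta$ and $Z$, and so $VU=V'U'$. The loss is not almost
surely constant, since $\kappa>0$, and $H\mapsto Z$ is Lipschitz and onto. So with
positive probability $\ell(\cdot,y)$ has a non-zero derivative at $Z$, and there
$U=U'\ne0$. Thus $V=V'$, and \eqref{fp2} determines the other parameters.

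\paragraph{Existence for the ridge penalty ---}
Assume \eqref{D}. If the loss is almost surely affine, then $U$ is its slope, and
\eqref{fp2}--\eqref{fpr} are explicit with $\hat V=0$. Otherwise we have
\begin{equation}\label{pos}
 \eta>0,\quad V\ge0,\quad u\in\partial\ell(\mu S+\eta H-Vu,y)
 \qquad\Longrightarrow\qquad\ip hu>0,
\end{equation}
because $u$ is non-decreasing in $H$ and, with positive probability, not constant.

Minimise $F(x,z)$, where $z=x_0s+\eta h-b$, over $(w,b,\eta)$ subject to
$|b|\le\ip g{x_\perp}$ and $|x_\perp|\le\eta$. This problem is convex. A subgradient of
$L$ at $h$, together with \eqref{pos}, gives $L(z)\ge c\eta-C(1+\|w\|)$. So the sublevel
sets are bounded and a minimiser exists. Slater's condition holds at
$w=\Omega^{1/2}\xi$, $b=0$ and large $\eta$. Hence there are multipliers
$\kappa,\tau\ge0$ for the two constraints, each zero unless its constraint is tight,
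and $u\in\partial L(z)$, $e\in\partial|\cdot|(x_\perp)$, such that
\[
 u\in\kappa\,\partial|\cdot|(b),\qquad \tau=\ip hu,\qquad
 \lambda w=\Omega^{1/2}J^\top\big(-\ip su,\ \kappa g-\tau e\big).
\]

Suppose that $x_\perp=0$. Then $b=0$ and $\tau\eta=0$, so $\eta=0$ by \eqref{pos}. By
\eqref{D}, $u$ is a function of $(S,y)$, so $\tau=0$. Then
$0=\ip g{x_\perp}=\kappa\E\omega/\lambda$. So $u$, $w$ and $z$ vanish, which is the
trivial case. Therefore $x_\perp\ne0$. Also $\kappa>0$, since $\kappa=0$ would give
$u=0$ and $w=0$.

Put $\mu=x_0$, $\hat V=\tau/|x_\perp|$, $\nu=\hat V\mu-\ip su$ and
$V=\E[\omega/(\lambda+\hat V\omega)]$. The third condition says that $w=w^*$, so
$|b|=\ip g{x_\perp}=V\kappa$. The first then says that $b=Vu$, so $(z,u)=(Z,U)$. By
\eqref{pos} we have $\tau>0$, so $\eta=|x_\perp|$. All of \eqref{six} now holds. This
argument applies both at finite size and in the limit.

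\paragraph{Bounds for the ridge penalty ---}
The limiting solution satisfies the finite-size equations up to $o(1)$, and the
finite-size solution gives a point of $\cA$. By Lemma~\ref{lem:stab}, its values of
$\mu$, $\eta$ and $V\kappa$ converge to the limiting ones, and its $z^*$ stays bounded.
We have $V\le K/\lambda$, and $\kappa\le C$ by (H3), so both are also bounded below.
Finally, \eqref{fp2} bounds $\hat V$ and $\nu$. \qed

\subsection{Back to the estimator: proof of Theorems~\ref{thm:ridge} and
\ref{thm:main}}\label{app:back}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In both cases the objective in \eqref{wstar} is $1/K^2$-strongly convex. So
$w^*/\sqrt d$ and $x^*$ are $C$-Lipschitz functions of $\bar g$. Apply Gaussian
concentration to $\phi_1(w^*/\sqrt d)$, $x_0^*$, $|x^*|$ and $|\bar g\pm x^*|$. By
polarisation, this controls the first three statistics in \eqref{six}. By (H3) we
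have $|U|\le K|\mu S+\eta H|+Y$, so $U$ and $Z$ are sub-Gaussian. Bernstein's inequality
then controls the last three statistics and the averages of $Y(y_i)^2$ and
$\phi_2(Z_i,y_i)$.

Thus, outside an event of probability $Ce^{-cn\delta^2}$, the hypotheses of
Lemma~\ref{lem:stab} hold, both test functions at $(x^*,z^*)$ are within $\epsilon$ of
their means, and in case (b) the conclusions of Lemma~\ref{lem:curv} hold. Let $B$ be
the closed set of $(x,z)\in\dom F$ at which one of the test functions is at least
$C_1\epsilon$ away from that mean. In case (b), add to $B$ the unconstrained
minimisers of $F$. If $C_1$ is large, Lemma~\ref{lem:stab} shows that $\cA$ misses $B$
outside the same event.

Apply Theorem~\ref{thm:comp} conditionally on $s$ and the labels, and average using
Jensen's inequality:
\[
 \P(\cP\cap B\ne\emptyset)\le C\sqrt n\,e^{-cn\delta^2}
 \le\frac{C'}{\delta}\,e^{-cn\delta^2/2}.
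\]
Recall that $\delta=\epsilon^2$ in general and $\delta=\epsilon$ for a smooth loss.
Replacing $\epsilon$ by $\epsilon/C_1$ gives both bounds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ridge}]
It remains to prove convergence. Use the limiting values of
$(\mu,\eta,\kappa,\nu,V,\hat V)$ for every $d$; they satisfy \eqref{nondeg} for some $K$
by Appendix~\ref{app:fp}. Fix a small $\epsilon$ and let $\delta=\epsilon^2$. The first
three statistics in \eqref{six} concentrate as above, and their means converge to the
required values by \eqref{fpr}.

The law of $(\sqrt\rho S,y)$ converges in total variation, and $Y^2$ is uniformly
integrable. By the weak law of large numbers, the last three statistics and $L(z^*)$
converge in probability, the latter to $\alpha\E\ell(Z,y)$. So, with probability
tending to one, $s$ and the labels are such that $|s|$ and $\frac1n\sum_iY(y_i)^2$ are
at most $C$, and these four quantities are within $\delta/2$ of their limits on a
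subset of $\{|h|\le C\}$ of conditional probability at least $1/2$. They are
Lipschitz in $h$ on $\{|h|\le C+1\}$, with a constant independent of $d$. Apply (T2) to
the distance from $h$ to that subset: the four quantities are within $\delta$ of
their limits with conditional probability at least $1-2e^{-cn\delta^2}$.

Lemma~\ref{lem:stab} and Theorem~\ref{thm:comp} now show that, with probability
tending to one, the values of $x_0$, $|x|^2$ and $L(z)$ on $\cP$ are within
$C\epsilon$ of $\mu$, $q$ and $\alpha\E\ell(Z,y)$. This gives the first three limits.
Finally, $\mathcal E_{\rm gen}$ is the integral of a function of polynomial growth
against a centred Gaussian law on $\R^2$. The covariance of this law converges to
$\left[\begin{smallmatrix}\rho&m\\ m&q\end{smallmatrix}\right]$, which is invertible
because $\eta>0$. Dominated convergence gives the last limit.
\end{proof}

\end{document}
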